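# Exact Convergence and Fairness Exponents of Personalized Federated Learning Under Record-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (PFL) improves a client's model by learning what the other clients look like. The effect of differential privacy (DP) on its performance fairness has been analyzed for particular algorithms and Gaussian client populations. This paper determines the optimal trade-off over all protocols and all populations. The setting is record-level DP, an untrusted server, and exponential-family models of fixed dimension, which include linear and logistic regression. For a client whose peers form a share $p$ of the $N$ clients, the optimal excess loss is $\min\{1,1/(Np^{2-\eta})\}$ up to a factor $N^{o(1)}$, where $\eta\in[0,1]$ is an explicit function of the privacy budget. One round attains this bound for all clients at once, and no number of rounds improves it. Under concentrated DP, the minimax mean of the excess losses and their minimax variance across clients are both $N^{-1/(2-\eta)+o(1)}$. The budget therefore sets the exponent of convergence, and the slowdown falls on rare clients. A trusted aggregator restores $\eta=1$. In high dimension, a minority can require $p^{-2}$ clients, which corresponds to $\eta=0$.

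**Index Terms.** Personalized federated learning, differential privacy, fairness, empirical Bayes, minimax rates.

## I. Introduction

Personalized federated learning (PFL) gives each client its own model while letting it borrow strength from the others. Ditto [1] does so by pulling each personalized model toward a global one, and measures fairness by the variance of the clients' losses.

Uploads leak information about local records, which motivates differential privacy (DP). Zhao *et al.* [2] added Gaussian noise to the uploads of Ditto and studied how convergence, privacy, and fairness interact in the resulting DP-Ditto. For linear regression with Gaussian-distributed client optima, they found that the noise raises the variance of the losses. They left the fairness of nonlinear models open.

An analysis of one algorithm cannot tell whether this unfairness is avoidable. A Gaussian population also hides who bears it, because the typical clients determine the whole population. In a general population, an unusual client can learn only from the few clients that resemble it. If those form a share $p$, then about $1/p$ clients are needed without privacy. About $1/p^2$ are needed when each client must hide its entire dataset [3], [4]. Record-level DP lies between these cases, since a client may reveal something about its type while hiding each record.

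This paper finds the exact exponent between $1$ and $2$. The contributions are as follows.

- We give a one-round protocol in which each client posts two noisy numbers. For every population, a client with peer share $p$ has excess loss at most $N^{o(1)}\min\{1,1/(Np^{2-\eta})\}$.
- We prove a matching lower bound for all protocols, with unrestricted interaction, messages, and computation.
- We determine the minimax mean, variance, and tail of the excess losses across clients. Under concentrated DP the tail is a Pareto law of index $1/(2-\eta)$. Degrading well-served clients on purpose cannot improve the variance exponent.
- We show that a trusted aggregator needs only $1/p$ clients at the same budget. Without one, a high-dimensional model can need $1/p^2$ clients even at constant $\epsilon$.

To our knowledge, these are the first matching bounds on the performance distribution of private PFL over arbitrary populations.

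Section II reviews earlier work, and Section III gives the model and the protocol. Sections IV and V treat convergence and fairness. Section VI evaluates the exponent for Gaussian records, and Section VII concludes.

## II. Related Work

### A. Personalization

Hierarchical Gaussian models underlie the analyses in [1], [2], and [5]. Ozkara *et al.* [6] developed an empirical Bayes view of PFL, with private estimators. Without privacy, nonparametric empirical Bayes estimation of bounded normal means has regret $N^{-1+o(1)}$ [7], [8]. We take from this literature the oracle benchmark and the plan of fitting a prior and using its posterior mean. These works do not give the optimal rate for an arbitrary population under record-level DP.

### B. Privacy

Minimax rates under record-level DP without a trusted server are known for convex learning [9] and nonparametric regression [10]. There, a constant-factor change in the budget changes the risk by at most a constant factor. Here it changes the exponent.

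Testing under local DP is characterized in [3], [4]. Canonne *et al.* [11] showed that a noisy clamped likelihood ratio is an optimal central test, up to constants in the sample size. Our clipped scores, and our couplings through an intermediate distribution, build on [11] and on Huber [12]. Our gate resembles propose-test-release [13]. The factorization of interactive transcripts is standard [14]. The new steps are a gate that operates in the tail of its own noise and a converse that places a minority between opposite majorities.

### C. Fairness

Bagdasaryan *et al.* [15] observed that DP harms underrepresented groups most. Feldman [16] and Sanyal *et al.* [17] proved such effects for central learning from long-tailed data. Xue and Yu [18] studied fairness-aware classification under federated DP. Those results concern groups of records served by one model. Ours concern the distribution of performance across personalized clients, as in [1], [2].

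## III. Framework of PFL

### A. PFL

Client $n\in\{1,\dots,N\}$ has an optimal model $\theta_n$. These are drawn independently from an unknown *population* $G$, which may be any distribution on $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le C\}$. We write $\Theta^+$ for the ball of radius $C+1$, $\delta_u$ for the point mass at $u$, and $L=\log N$.

Given $\theta_n=\theta$, the dataset $D_n=(y_1,\dots,y_b)$ has independent records. Record $y_i$ has density $\exp(\theta^\top\phi_i(y)-A_i(\theta))$ with respect to a probability measure $\nu_i$. With $Y=\sum_i\phi_i(y_i)$ and $A=\sum_iA_i$, the dataset densities are
$$f_\theta(D)=e^{\theta^\top Y-A(\theta)},\qquad f_G=\int f_\theta\,dG(\theta).$$
This covers Gaussian mean estimation. It also covers linear, logistic, and Poisson regression on a bounded public design shared by the clients.

A client that knew $G$ would use the posterior mean $m_G(D)=\int\theta f_\theta(D)\,dG(\theta)/f_G(D)$. The conditional expected squared error of a personalized model $\hat\theta_n\in\Theta$ is the posterior variance plus $\|\hat\theta_n-m_G(D_n)\|^2$. A protocol affects only the second term, so we study the *excess loss*
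$$r_n=b\,\|\hat\theta_n-m_G(D_n)\|^2\le 4C^2b .$$
On this scale, the squared error of local training is of order one.

The *peer share* of client $n$ is
$$p_n=\frac{f_G(D_n)}{\max_{\theta\in\Theta^+}f_\theta(D_n)}\in(0,1].$$
It measures how much of the population explains $D_n$ about as well as the client's own best fit.

### B. Threat Model

The server is untrusted. The parties post messages for any finite number of rounds, and each client may reuse its data in every round. Given the datasets, the transcript $\Pi$ has a density of the form $\prod_n\mu_n(\pi\mid D_n)$. Client $n$ computes $\hat\theta_n$ from $(D_n,\Pi)$, possibly with extra randomness, and keeps it.

A protocol is *private* if, for every $n$ and all fixed datasets of the other clients, the map $D_n\mapsto\Pi$ is private under replacement of one record. We treat two notions together through a cost function $U$:

- **(Z)** $\rho$-zero-concentrated DP [19], with $U(k)=\rho k^2$. All Rényi divergences of order $\beta>1$ between neighbors are at most $\beta\rho$. This is the standard guarantee for Gaussian noise.
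- **(A)** $(\epsilon,\delta)$-DP with $0\le\delta\le1/N$, with $U(k)=\epsilon k$.

### C. PFL With DP

Fix $u\in\Theta^+$. For tuples $g=(g_i(y_i))_{i\le b}$ that are *centered*, meaning $\mathbb E_ug_i=0$, put
$$\langle g,g'\rangle=\sum_i\mathbb E_u g_ig_i',\qquad \|g\|^2=\langle g,g\rangle,\qquad |g|_{\rm H}=\tfrac12\sum_i\mathbb E_u|g_i| .$$
To first order, $|g|_{\rm H}$ is the number of records that must be changed to tilt the data by $g$.

The score of a displacement $v\in\mathbb R^d$ is $s_i^v=v^\top(\phi_i-\nabla A_i(u))$. For $0<k<|s^v|_{\rm H}$, the *clipped score* $\psi^{v,k}$ clips each $s^v_i$ to an interval of a common length $\alpha^{v,k}$. The intervals are chosen so that $\psi^{v,k}$ is centered and $|s^v-\psi^{v,k}|_{\rm H}=k$. Appendix A shows that they exist.

Let $\theta'$ range over a minimal $b^{-2}$-net of $\Theta$. Take $v=\theta'-u$, and shrink it to $\frac12\|s^v\|^2=L$ if that quantity exceeds $L$. With $z=(b^2L\log b)^{1/4}$ and $k$ ranging over integers, the *gate statistic* is
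$$S_u(D)=\max\Big\{0,\ \max_{v,k}\frac1{\alpha^{v,k}}\sum_i\psi_i^{v,k}(y_i)-z\Big\}.$$
Replacing one record changes $S_u$ by at most $1$.

The *anchors* $u$ form a minimal $b^{-1/2}$-net $\mathcal U$ of $\Theta^+$. Put $X_u=(Y-\nabla A(u))/\sqrt b$. Let $Q=[-c_0,c_0]^d$, where $\nabla^2A\preceq c_0bI$ on $\Theta^+$. Divide $Q$ into equal cubes $Q_j$ with side of order $L^{-9/4}$, and set
$$h_{u,j}=\mathbf 1\{X_u\in Q_j,\ S_u=0\}.$$

The noises $W$ and $W'$ are Gaussian under (Z) and Laplace under (A). They are calibrated to sensitivity $1$ and to fractions $1-1/L$ and $1/L$ of the budget, respectively. Let $T(x)=\mathbb P(W\le-x)$, and let $\varsigma$ be the standard deviation of $W'$.

**Algorithm 1: Gated PFL**

1. Split the clients evenly into $J$ groups, one for each pair $(u,j)$.
2. Each client in group $(u,j)$ posts $M=S_u(D)+W$ and $M'=h_{u,j}(D)+W'$.
3. For each group and each integer $a\ge0$ with $U(a)\le L$, the server computes the group average $\hat q$ of $\mathbf 1\{M\le-a\}$ and the group average $\hat h$ of $M'\mathbf 1\{M\le-a\}$.
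4. The server broadcasts a distribution $\hat G$ on $\Theta$ that satisfies all the linear constraints
$$|\hat h-T(a)\,\mathbb E_{\hat G}h_{u,j}|\le J\varsigma L^2\big(\sqrt{\hat q/N}+1/N\big).$$
If there is none, it broadcasts $\delta_0$.
5. Client $n$ outputs $\hat\theta_n=m_{\hat G}(D_n)$.

Algorithm 1 is private by composition. The first message lets the server discard most clients far from $u$, together with the noise in their second messages.

## IV. Convergence of Privacy-Preserving PFL

All limits are as $N\to\infty$. Implicit constants and $o(\cdot)$ terms are uniform over populations and protocols. The following assumption holds throughout, except in Theorem 4.

**Assumption 1.** The numbers $d$, $C$, and $B$ are fixed, and:

- $\int e^{(C+3)\|\phi_i\|}d\nu_i\le B$ for all $i$, and $\nabla^2A\succeq(b/B)I$ on $\Theta^+$;
- $L^{5d}\le b\le N^{o(1)}$;
- $N^{-o(1)}\le\rho\le B/b$ under (Z), and $N^{-o(1)}\le\epsilon\le B\sqrt{L/b}$ under (A).

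Clients are thus far more numerous than the records of any one client. The scale $b\rho\asymp1$ is where privacy noise is comparable to the sampling noise of a local model.

### A. Convergence Analysis

For $\ell,a\ge0$, define
$$V_u(\ell,a)=\inf\Big\{\tfrac12\|s^v-g\|^2+U(a+|g|_{\rm H})\ :\ \tfrac12\|s^v\|^2=\ell,\ g\text{ centered}\Big\},$$
$$\Lambda_u(\ell)=\sup_{a\ge0}\,[V_u(\ell,a)-2U(a)],\qquad \Lambda(\ell)=\inf_{u\in\Theta}\Lambda_u(\ell).$$
A client at $u+v$ can pass the gate at $u$ partly through an atypical sample and partly through noise. The quantity $V_u$ is the cost of the cheapest combination. The term $2U(a)$ accounts for the squared signal lost at the gate. Finally, set
$$\eta=\eta(p)=\frac{\Lambda(\log(1/p))}{\log(1/p)},\qquad N^*(p)=p^{-2}e^{-\Lambda(\log(1/p))}=p^{-(2-\eta)}.$$

**Lemma 1.** The functions $V_u(\cdot,a)$, $\Lambda_u$, and $\Lambda$ are nondecreasing and $1$-Lipschitz, and $\Lambda_u(0)=0$. Hence $1/p\le N^*(p)\le1/p^2$, and $pN^*(p)$ is nonincreasing in $p$. Under (Z), $\eta$ does not depend on $p$, and $\eta\le b\rho/(1+b\rho)$.

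*Proof:* See Appendix A.

**Lemma 2.** For every anchor $u$ and large $N$, $\mathbb P_u(S_u>0)\le1/b$. For every $\theta\in\Theta$ and $U(a)\le L$,
$$\mathbb E_\theta\, e^{-U(a+S_u)}\le\exp\big(-V_u(\min\{K(u,\theta),L\},a)+o(L)\big),$$
where $K(u,\theta)=\mathrm{KL}(f_u\|f_\theta)$.

*Proof:* See Appendix B.

**Theorem 1.** For every population $G$, with probability at least $1-N^{-2}$, Algorithm 1 satisfies
$$r_n\le N^{o(1)}\min\Big\{1,\frac{N^*(p_n)}{N}\Big\}\qquad\text{for all }n .$$

*Proof:* See Appendix C.

Clients with $p_n=N^{-o(1)}$ keep the rate $N^{-1+o(1)}$. For rarer clients, privacy multiplies the rate $1/(Np_n)$ by $p_n^{-(1-\eta)}$.

### B. Optimality Over All Protocols

The next lemma constructs a majority that surrounds a point $u$ and masks any small group located there.

**Lemma 3.** For every $0<\ell\le2L$ there are a point $u$ with $\|u\|\le C-1/L$ and a population $G_*$, supported on points with $K(u,\theta)=\ell+o(1)$, with the following property. If $q(D)$ is the probability of any output event of any private mechanism with input $D$, then
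$$(\mathbb E_uq)^2\le e^{\Lambda(\ell)+o(L)}\,(\mathbb E_{G_*}q+1/N).$$

*Proof:* See Appendix D.

**Theorem 2.** There is $c>0$ such that the following holds for every fixed $\xi\in(0,1)$, all large $N$, and every $p\in[N^{-3/2},1/4]$. There are two populations $G,G'$ and a set $\mathcal A$ of datasets such that, under both, $\mathbb P(D_n\in\mathcal A)\asymp p$ and $p_n\asymp p$ on $\mathcal A$. For every private protocol and every client $n$,
$$\mathbb P_G(r_n\ge\tau\mid D_n\in\mathcal A)+\mathbb P_{G'}(r_n\ge\tau\mid D_n\in\mathcal A)\ge c,\qquad \tau=c\min\Big\{1,\frac{N^*(p)}{N^{1+\xi}}\Big\}.$$

*Proof:* See Appendix E.

Thus $N^*(p)$ is the number of clients needed to serve a minority of share $p$. The bound applies to DP-Ditto calibrated to either privacy notion, whatever its weighting coefficient and number of aggregations.

## V. Fairness Analysis of Privacy-Preserving PFL

We apply the variance criterion of [1], [2] to the part of the loss that a protocol controls.

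**Definition 1.** The mean excess loss, the unfairness, and the tail of the performance distribution are
$$\bar r=\frac1N\sum_nr_n,\qquad \varrho=\frac1N\sum_n(r_n-\bar r)^2,\qquad \mathrm{tail}(\tau)=\frac{\#\{n:r_n\ge\tau\}}N .$$
The *minimax value* of each is the infimum over private protocols of the supremum over $G$ of its expectation.

### A. Convergence-Privacy-Fairness Trade-Off

**Theorem 3.** Let $p_\tau$ solve $N^*(p)=\tau N$.

1. For $\tau=N^{-x}$ with fixed $x\in(0,1)$, the minimax value of $\mathrm{tail}(\tau)$ is $p_\tau N^{o(1)}$.
2. The minimax values of $\bar r$ and $\varrho$ are both $p_1N^{o(1)}$.

Algorithm 1 attains all of them. Under (Z), they are respectively
$$(\tau N)^{-1/(2-\eta)}N^{o(1)}\qquad\text{and}\qquad N^{-1/(2-\eta)+o(1)}.$$

*Proof:* See Appendix F.

At the level of exponents, convergence and fairness do not conflict with each other, and both conflict with privacy in the same way. The conflict disappears if the sums can be computed securely.

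**Corollary 1.** Suppose a trusted aggregator releases only one noisy sum of $h_{u,j}$ for each group, under the same privacy budget. Then Theorem 1 holds with $1/p$ in place of $N^*(p)$, and $\mathbb E\bar r$ and $\mathbb E\varrho$ are at most $N^{-1+o(1)}$.

*Proof:* See Appendix F.

### B. Large Models

Algorithm 1 places a gate at every location where a minority might be. In high dimension there are too many locations, and interaction cannot make up for this.

**Theorem 4.** Let the records be $\mathcal N(\theta,I_d)$. Let $G=(1-p)\delta_0+p\delta_v$, where $p\le1/2$ and $v$ has norm $10\sqrt{L/b}$ and unknown direction. Assume (A) with $N^{-o(1)}\le\epsilon\le1/2$, and
$$b\ge4L,\qquad b,d\le N^{o(1)},\qquad (L+b\epsilon^2)/d\to0 .$$
A new client personalizes from the transcript and its own $b$ records. Fix $\xi>0$.

1. If $Np^2\le N^{-\xi}$, then for every private protocol there is a $v$ for which a new minority client has $\mathbb E\|\hat\theta-v\|^2\ge(1-o(1))\|v\|^2$.
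2. If $Np^2\ge N^\xi$, a one-round private protocol gives new clients of both groups expected squared error $o(\|v\|^2)$.
3. Without privacy, $Np\ge N^\xi$ suffices for the same guarantee.

*Proof:* See Appendix G.

In case 1, the minority client does no better than by using the majority's model.

## VI. Closed Forms and Numerical Values

**Corollary 2.** Let the records be $\mathcal N(\theta,\sigma^2I_d)$, and let $Z$ be standard normal. Under (Z),
$$\eta=\mathbb P(|Z|\le\kappa),\qquad\text{where }\kappa\text{ solves }\ \kappa=b\rho\,\mathbb E(|Z|-\kappa)_+ .$$
Under (A),
$$\eta(p)=1-\mathbb E(|Z|-\kappa)_+^2,\qquad\text{where }\ \kappa=\epsilon\sqrt{\frac{b}{8\log(1/p)}} .$$

*Proof:* See Appendix H.

The first equation for $\kappa$ is Huber's equation for the least favorable contaminated normal [12], with contamination odds $1/(b\rho)$. Table I evaluates it.

**Table I. Exponents for Gaussian records under (Z).**

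| $b\rho$ | $\kappa$ | $\eta$ | Clients needed for share $p$ | Minimax $\bar r$ and $\varrho$ |
|---|---|---|---|---|
| $\to0$ | $0$ | $0$ | $p^{-2}$ | $N^{-0.50}$ |
| $1$ | $0.436$ | $0.34$ | $p^{-1.66}$ | $N^{-0.60}$ |
| $4$ | $0.862$ | $0.61$ | $p^{-1.39}$ | $N^{-0.72}$ |
| $9$ | $1.140$ | $0.75$ | $p^{-1.25}$ | $N^{-0.80}$ |
| $99$ | $1.945$ | $0.95$ | $p^{-1.05}$ | $N^{-0.95}$ |

## VII. Conclusion

Under record-level DP with an untrusted server, serving a minority of share $p$ takes $p^{-(2-\eta)}$ clients. This one quantity determines the optimal convergence rate, the optimal variance across clients, and the tail of the performance distribution.

The results are sharp in the exponent only, and the factors $N^{o(1)}$ include $b^{O(d)}$. They do not cover client-specific designs or datasets of $O(\log N)$ records. The transition between fixed dimension and the regime of Theorem 4 also remains open.

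## Appendix

### A. Preliminaries and Proof of Lemma 1

Put $t=\sqrt{L/b}\le L^{-2}$. By Assumption 1, $\mathbb E_\theta e^{\|\phi_i\|}\le B^2$ for $\|\theta\|\le C+2$. On $\Theta^+$ we have $K(u,\theta)\asymp b\|\theta-u\|^2$ and
$$f_\theta/f_u=\exp\big(\sqrt b\,(\theta-u)^\top X_u-K(u,\theta)\big).\tag{1}$$
If a centered tuple satisfies $|g_i|\le O(t)(1+\|\phi_i\|)$, Taylor expansion gives
$$\sum_i\log\mathbb E_ue^{g_i}=\tfrac12\|g\|^2+O(bt^3)=\tfrac12\|g\|^2+o(1).\tag{2}$$
In particular, $K(u,u+v)=\frac12\|s^v\|^2+o(1)$ when $\|v\|=O(t)$.

*Clipping.* Write $s=s^v$. Clipping $s_i$ to $[x,x+\alpha]$ preserves its mean when $\mathbb E(s_i-x-\alpha)_+=\mathbb E(x-s_i)_+$. Such an $x$ exists. The common value is continuous in $\alpha$, equals $\frac12\mathbb E|s_i|$ at $\alpha=0$, and tends to $0$ as $\alpha\to\infty$. Hence $\psi=\psi^{v,k}$ exists.

Let $g=s-\psi$. Then $\langle\psi,g\rangle=\alpha|g|_{\rm H}$, while $\langle\psi,g'\rangle\le\alpha|g'|_{\rm H}$ for every centered $g'$. Expanding the square in $s-g'=\psi+(g-g')$ gives
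$$\tfrac12\|s-g'\|^2+\alpha|g'|_{\rm H}\ge\tfrac12\|\psi\|^2+\alpha|g|_{\rm H}.\tag{3}$$
So $g$ minimizes $\|s-g'\|$ subject to $|g'|_{\rm H}\le k$. The infimum defining $V_u$ may therefore be restricted to such $g$, together with $g=0$ and $g=s$. Each clipping interval contains $0$, so all these tuples satisfy $|g_i|\le|s_i|$ and $|s_i-g_i|\le|s_i|$.

*Proof of Lemma 1.* Scaling $(v,g)$ down shows that $V_u$ is nondecreasing in $\ell$. Also,
$$\ell-V_u(\ell,a)=\sup_{v,g}\big\{\langle s^v,g\rangle-\tfrac12\|g\|^2-U(a+|g|_{\rm H})\big\}.$$
We may take $\langle s^v,g\rangle\ge0$, so scaling $v$ up shows that this is nondecreasing too. Moreover, $V_u(0,a)=U(a)$, and the choice $g=0$ gives
$$V_u(\ell,a)\le\ell+U(a).\tag{4}$$
The first claims follow. By (4), the supremum over $a$ may be restricted to $U(a)\le\ell$.

Under (Z), the objective is homogeneous of degree two in $(v,g,a)$, so $\Lambda$ is linear. For $g=xs$ we have $|g|_{\rm H}^2\le x^2b\ell/2$. Since $U(a+k)-2U(a)\le2\rho k^2$, we obtain $\eta\le\min_x[(1-x)^2+b\rho x^2]=b\rho/(1+b\rho)$. ∎

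*Stability.* For $\ell=O(L)$, $U(a)=O(L)$, and $k=O(\sqrt{bL})$, the budget conditions give
$$U\big(a+k+o(\sqrt{bL})\big)=U(a+k)+o(L).\tag{5}$$
Further,
$$\Lambda_{u'}(\ell)=\Lambda_u(\ell)+o(L)\quad\text{if }\|u-u'\|=o(1).\tag{6}$$
To see (6), take a restricted pair $(v,g)$ at $u$. Rescale $v$ by $1+o(1)$ and recenter $g$ to make the pair feasible at $u'$. The density ratio of each record is $1+o(1)$ in $L^2$. Hence each term of $\|s-g\|^2$ changes by $o(t^2)$, and each term of $|g|_{\rm H}$ changes by $o(t)$. Apply (5), and then exchange $u$ and $u'$.

### B. Proof of Lemma 2

There are $b^{O(1)}$ pairs $(v,k)$. Hoeffding's inequality gives $\mathbb P_u(S_u>0)\le b^{O(1)}e^{-2\sqrt{L\log b}}\le1/b$, because $\log b=o(L)$.

For the second claim, first let $\theta$ be a net point, and let $v$ be its displacement. Then $\theta=u+xv$ with $x\ge1$. By (2) and convexity of $K(u,\cdot)$,
$$\ell':=\tfrac12\|s\|^2=\min\{K(u,\theta),L\}+o(1).$$
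Let $R(k)=\min\{\frac12\|s-g\|^2:|g|_{\rm H}\le k\}$. Let $k_0=\lceil(z\sqrt{bL})^{1/2}\rceil$, so that $z=o(k_0)$ and $k_0=o(\sqrt{bL})$. We claim that for integers $k\ge k_0$,
$$\mathbb P_\theta(S_u\le k)\le e^{-R(k)+o(L)}.\tag{7}$$

This is trivial if $k\ge|s|_{\rm H}$. Otherwise let $\psi=\psi^{v,k}$ and $g=s-\psi$. Since $\alpha k=\langle\psi,g\rangle\le2L$, the event $S_u\le k$ implies
$$\sum_i\psi_i\le\alpha(k+z)=\alpha k+o(L).$$
Each $\psi_i$ is nondecreasing in $v^\top\phi_i$. Monotonicity of the likelihood ratio along the ray, followed by (2), gives
$$\mathbb E_\theta e^{-\sum\psi_i}\le\mathbb E_{u+v}e^{-\sum\psi_i}=e^{\frac12\|g\|^2-\frac12\|s\|^2+o(1)}=e^{-\frac12\|\psi\|^2-\alpha k+o(1)}.$$
Markov's inequality proves (7).

Let $k_1=\max\{k_0,\lceil|s|_{\rm H}\rceil\}$. Split $\mathbb E_\theta e^{-U(a+S_u)}$ over the events $\{S_u\le k_0\}$, $\{k-1<S_u\le k\}$ for $k_0<k\le k_1$, and $\{S_u>k_1\}$. By (5), (7), and $R(k_1)=0$, each part is at most $e^{-R(k)-U(a+k)+o(L)}$ for some $k$. This is at most $e^{-V_u(\ell',a)+o(L)}$, and there are $N^{o(1)}$ parts.

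For general $\theta$, take the nearest net point $\theta'$. Then $K(u,\theta)=K(u,\theta')+o(1)$. Also $f_\theta\le2f_{\theta'}$ unless $\|Y\|>b^{3/2}$. That event has probability at most $e^{-b}$, which is negligible by (4). ∎

### C. Proof of Theorem 1

*Step 1: accuracy of the constraints.* The quantities $J$, $\varsigma$, and the number of thresholds are $N^{o(1)}$. Fix a group and a threshold, and let $\bar q=\mathbb E_GT(a+S_u)$.

The variable $M'\mathbf 1\{M\le-a\}$ has mean $T(a)\mathbb E_Gh_{u,j}$, because $h_{u,j}=0$ unless $S_u=0$. Its $k$th absolute moment is at most $\bar q\,k!\,O(\varsigma)^k$. Apply Bernstein's inequality to it and to $\mathbf 1\{M\le-a\}$. With probability at least $1-N^{-3}$, for all groups and thresholds,
$$|\hat h-T(a)\mathbb E_Gh_{u,j}|=O(\varsigma)\big(\sqrt{\bar qLJ/N}+LJ/N\big),\qquad \hat q+LJ/N\asymp\bar q+LJ/N .$$
On this event $G$ satisfies the constraints, and hence so does $\hat G$. Since $T(a)\ge e^{-U(a)-o(L)}$,
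$$|\mathbb E_Gh_{u,j}-\mathbb E_{\hat G}h_{u,j}|\le N^{o(1)}e^{U(a)}\big(\sqrt{\bar q/N}+1/N\big).\tag{8}$$

*Step 2: localization.* With probability at least $1-N^{-3}$, every client has $\|Y-\nabla A(\theta_n)\|=O(\sqrt{bL})$. By strong convexity, its maximum likelihood estimate over $\Theta^+$ is then within $O(t)$ of $\theta_n$ and solves $\nabla A=Y$. The nearest anchor $u$ satisfies $X_u\in Q$ and $\mathrm{dist}(u,\Theta)=o(1)$.

Fix a client and this anchor. By (1), $f_G/f_u=F(X_u)$, where
$$F(x)=\int e^{\sqrt b(\theta-u)^\top x-K(u,\theta)}dG(\theta),\qquad \sqrt b\,(m_G-u)=\frac{\nabla F}{F}(X_u).$$
For $x\in Q$, the integrand is $e^{-K\pm O(\sqrt K)}$, where $K=K(u,\theta)$. Hence $\max_\theta f_\theta\asymp f_u$ and $p_n\asymp F(X_u)$.

If $p_n<1/N$, the theorem follows from $r_n\le4C^2b$. Otherwise, splitting the integral at $K=10L$ shows that $F=p_nN^{o(1)}$ throughout $Q$. Put
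$$\ell=-\log F(0)=\log(1/p_n)+o(L).$$
By (6), $\Lambda_u(\ell)\ge\Lambda(\ell)-o(L)$. If $2\ell-\Lambda_u(\ell)>L$, then $N^*(p_n)\ge N^{1-o(1)}$, and the trivial bound again suffices. So assume $2\ell-\Lambda_u(\ell)\le L$. This implies $\ell\le L$.

*Step 3: the gate.* By (5), there is an integer $a$ with $U(a)\le\ell$ such that $V=V_u(\ell,a)$ satisfies $V-2U(a)\ge\Lambda_u(\ell)-o(L)$. Combining this with (4) gives
$$V\le2\ell-\Lambda_u(\ell)+o(L)\le L+o(L).$$
For $x\ge0$ we have $T(x)\le e^{-(1-1/L)U(x)}\le e^{10-U(x)}+N^{-9}$. By Lemma 1, $V_u(\min\{K,L\},a)\ge V-(\ell-K)_+$. Lemma 2 therefore yields
$$\bar q\le N^{o(1)}e^{-V}\int\big(1+e^{\ell-K(u,\theta)}\big)dG(\theta)+N^{-9}\le N^{o(1)}e^{-V},$$
since the integral equals $2$. The right side of (8) is thus at most $N^{o(1)}\mathcal E$, where $\mathcal E=(e^{-\Lambda(\ell)}/N)^{1/2}\ge1/N$.

*Step 4: from cell masses to posterior means.* Define $\hat F$ from $\hat G$, and let $\Delta=F-\hat F$. Step 3 says that $|\mathbb E_u[h_{u,j}\Delta(X_u)]|\le N^{o(1)}\mathcal E$ for all $j$.

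The multivariate Berry–Esseen theorem [20] approximates the law of $X_u$ under $f_u$ by $\mathcal N(0,\nabla^2A(u)/b)$, with error $O(b^{-1/2})$ on convex sets. Since $b\ge L^{5d}$, this and Lemma 2 give $\mathbb E_uh_{u,j}\gtrsim L^{-9d/4}$. Every $Q_j$ therefore contains a point where $|\Delta|\le N^{o(1)}\mathcal E$, and so
$$\sup_Q|\Delta|\le N^{o(1)}\mathcal E+O(L^{-9/4})\sup_Q\|\nabla\Delta\| .$$

The function $\Delta$ is entire, and $|\Delta(x)|\le e^{O(L)}$ for complex $\|x\|\le\sqrt L$. By Cauchy's estimates, its Taylor polynomial of degree $\lfloor L\rfloor$ approximates $\Delta$ and $\nabla\Delta$ on $Q$ within $N^{-10}$. Markov's polynomial inequality states that $\sup|P'|\le k^2\sup|P|$ on $[-1,1]$ when $P$ has degree $k$. Applying it in each coordinate gives
$$\sup_Q\|\nabla\Delta\|\le O(L^2)\sup_Q|\Delta|+N^{-9}.$$

The last two displays bound both suprema by $N^{o(1)}\mathcal E$. Finally, $\|\nabla\hat F/\hat F\|=O(\sqrt b)$, so at $X_u$,
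$$\sqrt{r_n}=\Big\|\frac{\nabla\Delta}F-\frac{\nabla\hat F}{\hat F}\frac\Delta F\Big\|\le\frac{N^{o(1)}\mathcal E}{p_n}=N^{o(1)}\sqrt{N^*(p_n)/N}.\qquad∎$$

### D. Proof of Lemma 3

*Step 1: group privacy.* Let $\tilde q=q$ under (Z), and $\tilde q=q+\delta/(e^\epsilon-1)$ under (A). In both cases $\tilde q\le q+N^{-1+o(1)}$. If $D$ and $D'$ differ in $k$ records and $a>0$, then
$$q(D)\ge e^{-U(a)}\ \Longrightarrow\ \tilde q(D')\ge e^{-U(a+k)}.\tag{9}$$
Under (A), this holds because $\tilde q$ changes by a factor of at most $e^\epsilon$ per record. Under (Z), group privacy [19] bounds the Rényi divergence of order $\beta$ by $\beta\rho k^2$. Hence $q(D)^\beta q(D')^{1-\beta}\le e^{\beta(\beta-1)\rho k^2}$, and $\beta=1+a/k$ gives (9).

*Step 2: the majority.* By (6), we can choose $u$ with $\|u\|\le C-1/L$ and $\Lambda_u(\ell)\le\Lambda(\ell)+o(L)$. For $j=1,\dots,\lceil L\rceil$, define $a_j$ by $U(a_j)=j$. Take a restricted pair $(v_j,g_j)$ whose objective value is within $1$ of $V_u(\ell,a_j)$.

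Let $G_*$ be uniform on the points $u\pm v_j$. They lie in $\Theta$ because $\|v_j\|=O(t)$. By (2), they satisfy $K(u,u\pm v_j)=\ell+o(1)$.

*Step 3: a three-way coupling.* Fix $j$, write $(v,g)$ for its pair, and let $s=s^v$ and $\psi=s-g$. Draw $D\sim f_u$. Independently over $i$, draw $y_i^\pm$ from the law of $y_i$ tilted by $e^{\pm g_i}$, each maximally coupled to $y_i$. Call the resulting datasets $D^\pm$.

We have $\mathbb P(y_i^\pm\ne y_i)=\frac12\mathbb E_u|g_i|+O(t^2)$. By Bernstein's inequality, except with probability $N^{-11}$, both $D^\pm$ differ from $D$ in at most $|g|_{\rm H}+o(\sqrt{bL})$ records.

Let $I_\pm$ be the density of $f_{u\pm v}$ with respect to the law of $D^\pm$, evaluated at $D^\pm$. Put $\zeta_i=\psi_i(y_i^+)-\psi_i(y_i^-)$. By (2) and Taylor expansion,
$$\log(I_+I_-)=\sum_i\zeta_i-\|s\|^2+\|g\|^2+o(1),\qquad\sum_i\mathbb E\zeta_i=2\langle\psi,g\rangle+o(1).$$

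The variables $\zeta_i/t$ are uniformly subexponential and vanish with probability $1-O(t)$. For $x=t^{-1/4}$, Cauchy–Schwarz gives $\mathbb E\zeta_i^2e^{x|\zeta_i|}=O(t^{5/2})$. Therefore
$$\mathbb E\, e^{-x\sum_i(\zeta_i-\mathbb E\zeta_i)}\le e^{O(bx^2t^{5/2})}=e^{O(L)}.$$
So $\sum_i(\zeta_i-\mathbb E\zeta_i)\ge-O(Lt^{1/4})$ except with probability $N^{-11}$. On that event,
$$\sqrt{I_+I_-}\ge e^{-\frac12\|\psi\|^2-o(L)}.$$

*Step 4: level sets.* Let $\mathcal B_j=\{e^{-j}<q\le e^{1-j}\}$. The inequality of arithmetic and geometric means, together with (5), (9), and Step 3, gives
$$\frac{\mathbb E_{u+v}\tilde q+\mathbb E_{u-v}\tilde q}2\ge\mathbb E\sqrt{I_+I_-\,\tilde q(D^+)\tilde q(D^-)}\ge e^{-V_u(\ell,a_j)-o(L)}\big(\mathbb P_u(\mathcal B_j)-N^{-10}\big).$$
Since $V_u(\ell,a_j)\le\Lambda_u(\ell)+2j$, it follows that
$$\big(e^{-j}\mathbb P_u(\mathcal B_j)\big)^2\le e^{-2j}\mathbb P_u(\mathcal B_j)\le e^{\Lambda(\ell)+o(L)}\mathbb E_{G_*}\tilde q+N^{-10}.$$
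The lemma follows from $\mathbb E_uq\le1/N+\sum_je^{1-j}\mathbb P_u(\mathcal B_j)$. ∎

### E. Proof of Theorem 2

Apply Lemma 3 with $\ell=\log(1/p)+L^{3/4}$. Choose $u'$ with $\sqrt b\,\|u'-u\|=1$. For $N^{-3}\le\gamma\le2p$, put
$$G_0=(1-p)G_*+p\,\delta_{u'},\qquad G_\gamma=(1-\gamma)G_0+\gamma\,\delta_u .$$
By Lemmas 1 and 3, every private $q$ satisfies $(\mathbb E_uq)^2\le\Xi\,(\mathbb E_{G_0}q+1/N)$, where $\Xi=N^{o(1)}/(p^2N^*(p))\ge1$.

*Step 1: the transcripts are close.* Let $\Pi_\gamma$ be the law of the transcript under $G_\gamma$. Put
$$R_n(\pi)=\frac{\mathbb E_u\,\mu_n(\pi\mid D)}{\mathbb E_{G_0}\,\mu_n(\pi\mid D)} .$$
This is the density, relative to $\Pi_0$, of the transcript law $\Pi^{(n)}$ in which only client $n$ is moved to $f_u$. In particular, $\mathbb E_{\Pi_0}R_n=1$.

By the factorization, $d\Pi_\gamma/d\Pi_0=\prod_n(1+\gamma(R_n-1))$. For $x\ge-1/2$ we have $-\log(1+x)\le-x+\min\{x^2,|x|\}$. Hence
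$$\mathrm{KL}(\Pi_0\|\Pi_\gamma)\le\sum_n\big(\gamma^2+\mathbb E_{\Pi_0}\min\{\gamma^2R_n^2,\gamma R_n\}\big).\tag{10}$$

Averaging over the other clients' data preserves privacy. So $y=\Pi^{(n)}(R_n>x)$ satisfies $y^2\le\Xi(y/x+1/N)$, which gives $y\le\Xi/x+\sqrt{\Xi/N}$. The expectation in (10) equals $\gamma^2\int_0^{1/\gamma}\Pi^{(n)}(R_n>x)\,dx$. Therefore
$$\mathrm{KL}(\Pi_0\|\Pi_\gamma)\le O(L)\,N\gamma^2\Xi+\sqrt{N\gamma^2\Xi}.\tag{11}$$
The same proof applies when the datasets of some clients are held fixed.

*Step 2: the oracles are far apart.* Let $\mathcal A=\{\|X_u\|\le c_1\}$, with $c_1$ a constant such that $\mathbb P_u(\mathcal A)\ge1/2$. On $\mathcal A$, (1) gives $\max_\theta f_\theta\asymp f_u\asymp f_{u'}$ and
$$f_{G_*}/f_u\le e^{-\ell+O(\sqrt L)}\le pL^{-10}.$$
So $f_{G_0}\asymp f_{G_\gamma}\asymp pf_u$ on $\mathcal A$. This proves the claims about $\mathbb P(D_n\in\mathcal A)$ and $p_n$.

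The support of $G_*$ is within $O(t)$ of $u$. Hence $\sqrt b\,\|m_{G_0}-u'\|=o(1)$ on $\mathcal A$, and so $\sqrt b\,\|u-m_{G_0}\|=1+o(1)$. By Bayes' rule,
$$m_{G_\gamma}=m_{G_0}+w_\gamma(u-m_{G_0}),\qquad\frac{w_\gamma}{1-w_\gamma}=\frac\gamma{1-\gamma}\,\frac{f_u}{f_{G_0}}.\tag{12}$$
Thus $b\,\|m_{G_\gamma}-m_{G_0}\|^2\asymp(\gamma/p)^2$ on $\mathcal A$.

*Step 3: conclusion.* Take $\gamma=p\min\{1,(N^*(p)/N^{1+\xi})^{1/2}\}$, $G=G_0$, and $G'=G_\gamma$. Then $N\gamma^2\Xi\le N^{-\xi+o(1)}$.

Fix $D_n\in\mathcal A$. By (11) and Pinsker's inequality, the two conditional laws of $\hat\theta_n$ are $o(1)$ apart in total variation. For small $c$, every value of $\hat\theta_n$ has $r_n\ge\tau$ under at least one population. So the two conditional probabilities of $r_n\ge\tau$ sum to at least $1-o(1)$. The two data densities are comparable on $\mathcal A$, and integration completes the proof. ∎

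### F. Proofs of Theorem 3 and Corollary 1

*Upper bounds.* Call $D$ regular if $X_u\in Q$ for some anchor $u$. On the event used in Appendix C, every client is regular. A regular dataset has $\max_\theta f_\theta\le O(1)\sum_{u\in\mathcal U}f_u$, so
$$\mathbb E_G\big[\mathbf 1\{D_n\text{ regular}\}/p_n\big]=O(|\mathcal U|)=N^{o(1)}.\tag{13}$$
By Lemma 1, $\min\{1,N^*(p)/N\}\le p_1/p$, where $p_1$ solves $N^*(p)=N$. Theorem 1 and (13) give $\mathbb E\bar r\le p_1N^{o(1)}$. The bound on $\varrho$ follows from $\varrho\le4C^2b\,\bar r$.

On the same event, $r_n\ge\tau$ forces $p_n\le p_\tau N^{o(1)}$. Markov's inequality and (13) give the tail bound.

*Lower bounds for the tail and the mean.* Apply Theorem 2 with $p=p_\tau N^{-2\xi}$ and small $\xi$, taking $\tau=1$ for the mean. By Lemma 1, $N^*(p)\ge\tau N^{1+2\xi}$. Average over clients. Under one of the two populations, an expected fraction $\gtrsim p$ of clients has $r_n\ge c\min\{1,\tau N^\xi\}$. Let $\xi\downarrow0$.

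*Lower bound for the variance.* Take $p=p_1N^{-2\xi}\le N^{-1/2}$ and the three populations $G_\gamma$ with $\gamma\in\{0,p,2p\}$. Let $\mathcal A'=\{f_u\le2f_{G_0}\}$. By Markov's inequality, $\mathbb P_{G_0}(\mathcal A')\ge1/2$.

Fix two clients with $D_n\in\mathcal A$ and $D_{n'}\in\mathcal A'$, and fix their outputs. By (12):

- The loss $r_n$ is a quadratic in $w_\gamma$ with leading coefficient $1+o(1)$. The three values of $w_\gamma$ are separated by constants. So $r_n$ varies by at least a constant over the three populations.
- For client $n'$ we have $w_\gamma=O(p)$. So $r_{n'}$ varies by $O(bp)=o(1)$.

Hence $|r_n-r_{n'}|\gtrsim1$ under at least one population, whatever the outputs are. By (11), the three conditional laws of the outputs are $o(1)$ apart. Also $f_{G_\gamma}\ge f_{G_0}/2$. Therefore
$$\sum_\gamma\mathbb E_{G_\gamma}(r_n-r_{n'})^2\gtrsim p .$$
Since $\varrho=\frac1{2N^2}\sum_{n\ne n'}(r_n-r_{n'})^2$, one population has $\mathbb E\varrho\gtrsim p$. Let $\xi\downarrow0$. ∎

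*Corollary 1.* The aggregator adds one copy of $W'$ to each group sum, which is private. Let $\hat h$ be the resulting average. Use Step 4 of Algorithm 1 with $\hat q=\max\{\hat h,0\}$ and with $1$ in place of $T(a)$.

By Bernstein's inequality, the right side of (8) becomes $N^{o(1)}(\sqrt{\mathbb E_Gh_{u,j}/N}+1/N)$. For $p_n\ge1/N$ we have $\mathbb E_Gh_{u,j}\le\sup_QF=p_nN^{o(1)}$. So Step 4 of Appendix C applies with $\mathcal E=\sqrt{p_n/N}$. The bounds on $\bar r$ and $\varrho$ follow from (13). ∎

### G. Proof of Theorem 4

Put $X=b^{-1/2}\sum_iy_i$, $w=\sqrt b\,v$, and $x=\|w\|=10\sqrt L$. Then $f_v/f_0=e^{w^\top X-x^2/2}$.

*Part 1.* Weakening privacy if necessary, assume $\delta=1/N$ and $b\epsilon^2\ge L$. Draw $w$ uniformly from its sphere. We use two standard bounds. First, $\mathbb E_we^{w^\top X}\le e^{x^2\|X\|^2/(2d)}$. Second, $\mathbb Ee^{\lambda(\chi_d^2-d)}\le e^{2\lambda^2d}$ for $0\le\lambda\le1/4$.

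We also use [21, Theorem 3.1]. Let an $(\epsilon,\delta)$-DP mechanism, with $0<\delta<\epsilon\le1/2$, receive $b$ i.i.d. records. Then the joint law of its input and output satisfies $\mathbb P(\mathcal O)\le e^k\mathbb P_\otimes(\mathcal O)+\beta$ for all events $\mathcal O$. Here $\mathbb P_\otimes$ is the product of the marginals, and
$$k=O\big(b\epsilon^2+b\sqrt{\delta/\epsilon}\big),\qquad\beta=e^{-b\epsilon^2}+O\big(b\sqrt{\delta/\epsilon}\big).$$
Quantizing the records and the output extends this from discrete to general spaces. In our setting, $k=o(d)$ and $\beta\le N^{-1/2+o(1)}$.

Apply (10) with $G_0=\delta_0$, $u=v$, and $\gamma=p$. Fix a client. Let $q(\pi\mid D)$ be the density, relative to $\Pi_0$, of the transcript given that client's data. Split $q=q_1+q_2$ with $q_1=\min\{q,e^k\}$, so that $\mathbb E_\otimes q_2\le\beta$. Correspondingly, $R_n=R'+R''$, where $R'=\mathbb E_vq_1$ and $R''=\mathbb E_vq_2$. Then
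$$\min\{p^2R_n^2,pR_n\}\le4p^2R'^2+2pR''.$$

For every fixed $m>1$, the function $\mathbb E_w[f_v/f_0]\le e^{x^2(\|X\|^2-d)/(2d)}$ has $L^m(f_0)$ norm $N^{o(1)}$. The function $\mathbb E_{\Pi_0}q_2(\pi\mid D)$ lies in $[0,1]$ and has mean at most $\beta$. Hölder's inequality, with $m$ arbitrarily large, gives $\mathbb E_w\mathbb E_{\Pi_0}R''\le N^{-1/2+o(1)}$.

For $R'$, take independent $D,D'\sim f_0$. Put $Z=\|X+X'\|^2/2-d$, a centered $\chi^2_d$ variable, and $\lambda=\sqrt{(k+x^2)/d}=o(1)$. The weight $q_1(\pi\mid D)q_1(\pi\mid D')$ has mean at most $1$ and is bounded by $e^{2k}$. Since $x^2/(\lambda d)\le1$, Jensen's inequality gives
$$\mathbb E_wR'^2\le\mathbb E\big[q_1(\pi\mid D)q_1(\pi\mid D')e^{x^2Z/d}\big]\le\big(e^{2k}\,\mathbb Ee^{\lambda Z}\big)^{x^2/(\lambda d)}\le e^{4\lambda x^2}=N^{o(1)}.$$
The average over $w$ of the divergence in (10) is therefore at most $N^{o(1)}(Np^2+\sqrt N\,p)=o(1)$.

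Let $e$ be the unit direction of the new client's output. Then $b\|\hat\theta-v\|^2\ge x^2-(w^\top e)^2$. The right side lies in $[0,x^2]$, so replacing the transcript law by $\Pi_0$ changes its mean by $o(x^2)$.

After this replacement, $e$ depends on $w$ only through the new client's data. The mutual information of $w$ and $e$ is thus at most $x^2/2$. For a fixed unit vector $e$ we have $\mathbb E_w\exp(d(w^\top e)^2/(4x^2))\le\sqrt2$. The Donsker–Varadhan inequality gives
$$\mathbb E(w^\top e)^2\le\frac{4x^2}d\Big(\frac{x^2}2+1\Big)=o(x^2),$$
which proves Part 1.

*Parts 2 and 3.* It suffices to estimate the direction of $w$ consistently. This yields an estimate $\hat v$ of the correct norm, and the new client outputs whichever of $0$ and $\hat v$ is nearer to its sample mean.

For Part 2, each client clips the coordinates of $X$ to $[-2x,2x]$ and adds Laplace noise of scale $4xd/\epsilon$ to each. With high probability no coordinate is clipped, and the average of the messages is within $N^{-1/2+o(1)}=o(px)$ of $pw$.

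For Part 3, the server finds a unit vector $e$ such that at least $Np/2$ clients have $e^\top X\ge x-1$. With high probability $w/x$ qualifies. Since $dL=o(Np)$, the relative Vapnik–Chervonenkis bound shows that every qualifying half-space has mass at least $p/5$. The majority contributes at most $N^{-40}$ to this mass. Hence $w^\top e\ge x-2$. ∎

### H. Proof of Corollary 2

For every $u$ and every admissible $v$, each $s_i$ is $\mathcal N(0,2\ell/b)$. Clip it at $\kappa$ standard deviations. Then
$$\alpha=2\kappa\sqrt{2\ell/b},\qquad|g|_{\rm H}=\sqrt{b\ell/2}\;\mathbb E(|Z|-\kappa)_+ .$$
By (3) and convexity of $U$, this $g$ attains $V_u(\ell,a)$ whenever $\alpha=U'(a+|g|_{\rm H})$.

Under (A), the supremum is at $a=0$, and $\alpha=\epsilon$ gives the stated $\kappa$. The value is
$$\tfrac12\|\psi\|^2+\langle\psi,g\rangle=\ell-\tfrac12\|g\|^2=\ell\,\big(1-\mathbb E(|Z|-\kappa)_+^2\big).$$

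Under (Z), the best $a$ for a given $g$ is $|g|_{\rm H}$. So $(a,g)$ is a saddle point when $\alpha=4\rho|g|_{\rm H}$, which is the stated equation for $\kappa$. Gaussian integration by parts gives the value
$$\tfrac12\|\psi\|^2+2\rho|g|_{\rm H}^2=\tfrac12\langle\psi,s\rangle=\ell\,\mathbb P(|Z|\le\kappa).\qquad∎$$
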